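# A Capture Exponent for Target Defense against Sensing Intruders, With or Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-speed defender guards a circular target against intruders that arrive at random points once every $T$ time units. An intruder moves radially until it senses the defender within range $\rho_{\rm A}$, and may then evade at speed at most $\nu<1$. Capture requires coincidence. Under the parametric assumption of Pourghorban and Maity, we study the optimal capture fraction as $\lambda=\rho_{\rm A}^2/T\to\infty$. For all but at most countably many $\nu$, it equals $(T/\rho_{\rm A})\lambda^{\chi(\nu)+o(1)}$, where $\chi$ depends on $\nu$ alone. At these speeds, centrally coordinated evasion has the same exponent as evasion by intruders that share only a clock and a coordinate system. For every $\nu$, we show that $\chi(\nu)$ is within absolute constant factors of $(1-\nu)/\log\frac{2}{1-\nu}$. Outside the same exceptional set, the optimal time to capture $n$ evaders that start at unit distance in the open plane is $\exp(n^{1-\chi(\nu)+o(1)})$.

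**Keywords:** Target defense, successive pursuit, decentralized evasion, scaling laws.

## I. Introduction

This paper concerns the target defense game of Pourghorban and Maity [1], in which one defender faces a periodic stream of slower intruders. The intruders sense the defender at short range and evade it, but they do not communicate. We ask how many of them an optimal defender captures when arrivals are frequent, and how much their silence costs them.

Intruders that never react are well understood. Smith, Bopardikar and Bullo [3] treated translating targets, and Bajaj and Bopardikar [4] treated radially incoming ones. Their capture fractions scale as the inverse square root of the arrival rate. Sensing intruders were studied one at a time in [2]. The work in [1] allows many at once, proposes three defender strategies, and bounds the performance of one from below. In those strategies each capture ends a separate chase that starts at distance $\rho_{\rm A}$, so the capture fraction is at most $2T/\rho_{\rm A}$.

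Successive pursuit of reacting evaders goes back to Breakwell and Hagedorn [5], who analyzed two evaders. Work on larger teams typically restricts the evaders, for example to open-loop motion [6], to a fixed direction [7], or to their one-on-one strategies, as in the main model of [8]. We are not aware of a published result that establishes a scaling exponent for optimal feedback play, or compares that exponent with and without communication.

Our contributions, all for point capture and bounded speeds, are the following.

(i) We define a nonincreasing *capture exponent* $\chi(\nu)$. For large $\lambda=\rho_{\rm A}^2/T$, the optimal capture fraction lies between $(T/\rho_{\rm A})\lambda^{\chi(\nu)-o(1)}$ and $(T/\rho_{\rm A})\lambda^{\chi(\nu-)+o(1)}$. These bounds match except possibly at countably many speeds.

(ii) The lower bound holds against coordinated evasion, and the upper bound is achieved without communication. In terms of the exponent, communication is therefore worth no more than an arbitrarily small increase in speed.

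(iii) We find the order of $\chi(\nu)$ for all $\nu$, including a logarithmic correction as $\nu\to1$. In particular $\chi>0$, so the strategies of [1] lose a power of $\lambda$.

(iv) We show that the same exponent governs the time needed to capture $n$ evaders in the plane.

Two ideas have precedents. Evasive maneuvers nested on ever smaller scales were used by Chernous'ko [9] for one fast evader. Trading a small speed advantage against information is the resource augmentation of Kalyanasundaram and Pruhs [10].

Section II gives the model and the theorems. Sections III and IV describe the strategies of the two sides, and Section V analyzes the intruders' strategy. Section VI constructs the maneuvers it needs and completes the proofs. Section VII concludes.

*Notation:* Vectors are bold. The defender is at $\mathbf x_{\rm D}$, a representative intruder is at $\mathbf x_{\rm A}$, and $\mathbf x_{\rm A}-\mathbf x_{\rm D}=d\,\mathbf u$ with $\|\mathbf u\|=1$. We put $\delta=1-\nu$. Unnumbered positive constants $c,C$ may change from line to line.

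## II. Preliminaries

### A. Problem Formulation

The target is a disc of radius $r_{\rm T}$, surrounded by an annular Target Sensing Region (TSR) of width $\rho_{\rm T}$. At times $0,T,2T,\dots$ intruders appear at independent uniform points of the outer circle. The defender starts at the center and observes every intruder in the TSR. Its speed is at most $1$, and the intruders' speeds are at most $\nu\in(0,1)$. All strategies are nonanticipating.

Each intruder moves radially inward at speed $\nu$ until it first senses the defender, which happens when $d\le\rho_{\rm A}$. It is captured when $d=0$. It is removed if it reaches the target or leaves the TSR, and it may leave immediately if it senses the defender on arrival. With $N(t)$ denoting the number of captures by time $t$, the capture fraction is
$$J=\liminf_{t\to\infty}\frac{N(t)}{\lfloor t/T\rfloor}.$$

We compare two information patterns.

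- *Coordinated* intruders, once they have sensed the defender, are steered by a controller that observes all agents.
- *Silent* intruders all run the same rule independently. Its inputs are the intruder's own position, a clock, the defender positions it has sensed, and private random numbers.

We also use the *free game*, in which $n$ intruders move in the whole plane with unlimited sensing range and no target. In all defender strategies, an intruder captured by accident is thereafter treated as being at rest, and is counted only once.

### B. Parametric Assumption

We need only the first condition of the parametric assumption in [1]:
$$(1+2\gamma)\rho_{\rm A}\le\rho_{\rm T},\qquad \gamma=\frac{\nu}{1-\nu^2}.\tag{1}$$

### C. Apollonius Circle

The Apollonius disc has center $\mathbf x_{\rm A}+\nu\gamma d\,\mathbf u$ and radius $\gamma d$; see [11]. The following property of parallel navigation is classical.

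**Lemma 1.** A defender that knows the intruder's current velocity can capture it within time $d/\delta$, while keeping it in the initial Apollonius disc. △

*Proof.* Take $\dot{\mathbf x}_{\rm D}=\dot{\mathbf x}_{\rm A}+\mu\mathbf u$, with $\mu\ge\delta$ chosen to give unit speed. Then $\mathbf u$ is constant and $\dot d=-\mu$. The inequality $\|\dot{\mathbf x}_{\rm A}\|\le\nu\|\dot{\mathbf x}_{\rm A}+\mu\mathbf u\|$ rearranges to $\|\dot{\mathbf x}_{\rm A}-\nu\gamma\mu\mathbf u\|\le\gamma\mu$. Thus the center moves no faster than the radius shrinks, and the discs are nested. ∎

### D. Capture Exponent

**Definition 1.** A number $a\in[0,1)$ is *attainable* at speed $\nu$ if there are $H\ge1$ and $\kappa>0$ such that the following holds in the free game for all $n\ge1$.

> $G(n)$: Whenever $n$ intruders are within distance $r$ of the defender, it can capture at least $\kappa n^a$ of them within time $Hr$, however they move.

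One use of this guarantee is called a *pass*. The *capture exponent* $\chi(\nu)$ is the supremum of the attainable numbers. △

Intruders at rest on a square grid show that $\chi\le1/2$. The function $\chi$ is nonincreasing, so its left limit $\chi(\nu-)$ equals $\chi(\nu)$ outside an at most countable set $\mathcal E$.

**Theorem 1.** Let $0<a<\chi(\nu)$ and $\chi(\nu-)<b<1$. There are $c,C,\lambda_0$, depending only on $\nu,a,b,r_{\rm T},\rho_{\rm T}$, such that the following hold under (1) whenever $\lambda=\rho_{\rm A}^2/T\ge\lambda_0$.

(i) One defender strategy achieves $J\ge c\,(T/\rho_{\rm A})\lambda^a$ almost surely against all coordinated intruders.

(ii) One silent strategy achieves $\mathbb E J\le C\,(T/\rho_{\rm A})\lambda^b$ against all defenders.

Hence, for $\nu\notin\mathcal E$, the upper and lower values of $\mathbb EJ$ under both information patterns are $(T/\rho_{\rm A})\lambda^{\chi(\nu)+o(1)}$ as $\lambda\to\infty$. △

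**Theorem 2.** There are absolute constants $c,C$ such that, for all $\nu\in(0,1)$,
$$c\,\frac{1-\nu}{\log\frac2{1-\nu}}\le\chi(\nu)\le C\,\frac{1-\nu}{\log\frac2{1-\nu}}.\qquad\triangle$$

**Theorem 3.** Let $a,b$ be as in Theorem 1. Start the free game with $n$ intruders at distance $1$ from the defender, with $n$ large. The defender can capture all of them by time $\exp(Cn^{1-a})$, even if they are coordinated. Silent intruders can ensure that, with probability at least $1/2$, one of them survives until time $\exp(cn^{1-b})$. Here $c,C$ depend only on $\nu,a,b$. △

## III. Defender Strategy

### A. Repeated Passes

After a pass from radius $r$, the surviving intruders are within distance $3Hr$. Hence $P$ consecutive passes take time at most $(3H)^Pr$.

**Lemma 2.** Suppose that $G(\lceil q/2\rceil)$ holds and $\kappa P\le1/2$. Given $q$ intruders within distance $r$, the defender can capture at least $P\kappa(q/2)^a$ of them within time $(3H)^Pr$. △

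*Proof.* Make $P$ passes, each on $\lceil q/2\rceil$ survivors. If too few survivors remain, then more than $q/2\ge P\kappa(q/2)^a$ intruders have already been captured. ∎

If $a$ is attainable, then $O(q^{1-a})$ passes halve a population of size $q$. Thus $O(n^{1-a})$ passes capture all $n$ intruders. This proves the first assertion of Theorem 3.

### B. Guarding the Target

*Proof of Theorem 1(i).* Fix $H,\kappa$ for $a$, and a small $\varepsilon>0$. On the first coordinate axis, choose a point $\mathbf x_0$ and a *station* at distance $\rho_{\rm A}$ to its left, so that their Apollonius disc is centered at $(r_{\rm T}+\rho_{\rm T}/2,0)$. By (1), this disc is at least $\rho_{\rm A}/2$ from both boundaries of the TSR. The defender repeats the following cycle.

*Waiting.* It waits at the station for time $C\rho_{\rm A}$. The *cohort* consists of the intruders whose undisturbed radial motion then puts them at radius between $\|\mathbf x_0\|+\varepsilon\rho_{\rm A}$ and $\|\mathbf x_0\|+2\varepsilon\rho_{\rm A}$, and within angle $\varepsilon\rho_{\rm A}/(2r_{\rm T}+2\rho_{\rm T})$ of the axis. The other phases keep the defender within $O(\rho_{\rm A})$ of the station. Hence, for a long enough wait, no member of the cohort has yet sensed it. The cohort size is binomial with mean at least $c\lambda$.

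*Approach.* Divide time into steps of length $h=\varepsilon\rho_{\rm A}$. After each step, sort the cohort by displacement during that step into $O(\varepsilon^{-2})$ cells of diameter $\varepsilon h$, and keep only the largest class. A fictitious intruder starts at $\mathbf x_0$ and rests for one step. In each later step it repeats the preceding displacement of a kept member.

The defender knows the fictitious velocity and applies Lemma 1. This takes a bounded number of steps, so a constant fraction of the cohort is kept. The kept intruders remain within $C\varepsilon\rho_{\rm A}$ of the fictitious one, where $C$ depends only on $\nu$.

*Capture.* The defender makes one pass on the kept intruders from radius $C\varepsilon\rho_{\rm A}$ and returns to the station. For small $\varepsilon$, none of these intruders can reach a boundary of the TSR before the pass ends.

Pad the cycles to a fixed length $C\rho_{\rm A}$. After an initial transient, each cohort has at least $c\lambda$ members with probability at least $1/2$, and then yields $c\lambda^a$ captures. Different cohorts have disjoint arrival times, so their sizes are independent. The strong law of large numbers gives the claim. ∎

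### C. A Lower Bound on the Exponent

Constants in this subsection are absolute.

**Lemma 3.** Let $0<\theta\le1/2$. Given $m$ intruders within distance $r$, the defender can bring at least $\theta^{C/\delta}m$ of them within distance $\theta r$ in time $Cr/\delta$. △

*Proof.* Put $\beta=\sqrt{\delta/12}$. Some sector with apex at the defender, radius $r$ and opening at most $\beta$ contains at least $\beta m/8$ intruders. The defender runs a distance $r/2$ along its axis. Suppose that one of these intruders is now seen at angle $\phi\in[0,\pi/2]$ from the line containing the axis. Its distance is at most
$$\frac r2\cos\phi+\beta r\sin\phi+\frac{\nu r}2\le r\Big(1-\frac\delta4-\frac{\phi^2}{12}\Big).$$
Here we used $\cos\phi\le1-\phi^2/3$ and $\beta\phi\le\phi^2/12+3\beta^2$.

For each $i\ge1$, the condition $(i-1)\beta\le\phi\le i\beta$ defines at most four sectors. For some $i$, one of them holds a fraction at least $1/(8i^2)\ge e^{-3i^2}$ of these intruders. Its radius can be taken to be $re^{-\delta i^2/300}$, which is at least $r/2$ because $(i-1)\beta\le\pi/2$.

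Repeat with the new sector until the radius is at most $\theta r$. The overall fraction kept is at least $(\beta/8)(\theta/2)^{900/\delta}$. The running times decrease geometrically and sum to at most $Cr/\delta$. ∎

*Proof of the lower bound in Theorem 2.* We prove $G(n)$ by induction, with $\kappa=1$ and $H=C/\delta^2$. The case $n=1$ is direct pursuit.

For $n\ge2$, split the intruders into two nearly equal groups. Use Lemma 3 to bring part of the first group within $r/H$, and make a pass, which takes time at most $r$. The second group is now within $Cr/\delta$, and we treat it in the same way. The total time is at most $Hr$ for a suitable absolute constant in $H$.

Each pass involves at least $fn$ intruders, where $f=\exp(-C\delta^{-1}\log(2/\delta))$. The induction closes if $2f^a=1$, which gives $a=c\delta/\log(2/\delta)$. ∎

## IV. Intruder Strategy

### A. Screens

A defender can always catch one intruder that it watches. We therefore begin with a randomized maneuver that is only required to work against each *fixed* defender path.

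**Definition 2.** A *screen* with horizon $H\ge2$ is a rule for one intruder that starts at distance $1$ from the defender. The intruder draws a seed uniformly from a finite set $\Omega$. The seed and the defender's past determine its motion and an *exit time* $\tau\in[0,H]\cup\{\infty\}$.

A number $b\in(0,1)$ is *screenable* at speed $\nu$ if there are $A$ and $s>1/b$ with the following property. For all $H\ge2$ and $\varepsilon>0$, some screen satisfies, for every fixed defender path,
$$\mathbb P\big(\tau\ge t,\ d(t)\le2^{-i}\big)\le\Big(\frac{A\log H}{i}\Big)^s\qquad(t\le H,\ i=1,2,\dots),\tag{2}$$
$$\sum_{t\le H}\ \sum_{i\ge0}\mathbb P\big(\tau=t,\ d(t)\le4H2^{-i}\big)^b\le\varepsilon.\tag{3}$$
△

Since $\Omega$ is finite, only finitely many $t$ contribute to (3), and (2) forces $d>0$ up to the exit. Also, $d\le4H$ throughout.

### B. Window Strategy

Fix a screenable $b$ and a small power of two $\xi$. A *window* is a dyadic time interval $W=(t_W,t_W+|W|]$, where $|W|$ is a power of two and $t_W$ is a multiple of $|W|$. An intruder starts $W$ only when $d\ge\xi|W|$. In units where $|W|=1$, it acts as follows.

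1. It spends time $\xi/8$ moving to the nearest point $\mathbf z$ of the lattice $(\nu\xi/8)\mathbb Z^2$.
2. It flies with a velocity drawn uniformly from $V=\{\mathbf v\in\nu\xi^2\mathbb Z^2:\|\mathbf v\|\le\nu\}$.
3. If $d$ falls to $\xi^2$, it runs a screen with horizon $\xi^{-2}$, scaled by $\xi^2$, until the screen exits or the window ends.

The window is a *success* if step 3 is not invoked and the final distance is at least $2\xi$. The next window then starts at once. Its length is $2|W|$ if the current time is a multiple of $2|W|$, and $|W|$ otherwise.

In all other cases the intruder has a *setback*, at the exit time or at the end of the window. It takes the largest power of two $\ell\le d/4$, rests until the next multiple of $\ell$, and starts a window of length $\ell$. An intruder *enters* the window strategy by the same rule.

The strategy is silent. During $W$ it needs the defender's position only when $d\le3|W|$. If an intruder runs infinitely many windows in finite time, then $d\to0$ and it is captured.

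## V. Performance Guarantee on the Window Strategy

In this section the defender may react to every intruder. For the analysis we will *write off* some intruders, counting them as captured and ignoring them thereafter. Let $n_W$ be the number of intruders that start $W$ and have not been written off before.

For a dyadic interval $I\subseteq W$, let $q_W(I)$ count those among them whose setback from $W$ occurs during $I$ and whose next window has length at most $|I|$. The last condition means $d<8|I|$ at the setback.

**Lemma 4.** Given $\varepsilon_0>0$, one can choose $\xi$ and the screen so that the following holds. The random draws made for $W$ classify it as good or bad, with $n_W\,\mathbb P(W\text{ is bad}\mid\text{past})\le C$. If $W$ is good, then for all defender paths simultaneously,
$$\sum_{I\subseteq W}q_W(I)^b\le\varepsilon_0\,n_W^b.\tag{4}$$
△

*Proof.* Normalize $W=(0,1]$, and let each intruder draw its velocity $\mathbf v$ and seed $\omega$ at time $0$. Only lattice points within distance $4$ of $\mathbf x_{\rm D}(0)$ can lead to setbacks. Let $Z=Z(\xi,\nu)$ bound their number, and let $n_{\mathbf z}$ intruders use the point $\mathbf z$.

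Call $W$ *good* if, for each such $\mathbf z$, every triple $(\mathbf z,\mathbf v,\omega)$ is used by at most
$$\frac{2(n_{\mathbf z}+n_W/Z)}{|V||\Omega|}$$
intruders. A binomial variable $X$ satisfies $\mathbb P(X\ge2\mathbb EX+y)\le e^{-y}$. Hence $W$ is bad with probability at most $Ce^{-cn_W}$, which gives the first claim.

In a good window, the number of intruders with a given kind of setback is at most $4n_W$ times its largest probability over $\mathbf z$. This holds for every path, so it remains to estimate probabilities for a fixed path.

Step 3 cannot start before time $\xi/4$. At a time $t\ge\xi/4$, the straight flight lies within distance $y\ge\xi^2$ of a given point with probability at most $Cy^2/t^2$. If step 3 is invoked, the continued straight flight is within $3\xi^2$ of the defender at the next multiple of $\xi^2$. Summing over these times bounds the probability of step 3 by $C\xi$. The probability of any setback is therefore also at most $C\xi$.

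First consider setbacks that are not screen exits. They occur at time $1$ and contribute only to the intervals $(1-2^{-i},1]$. For $i\ge4\log_2(1/\xi)+6$, a contributing intruder must be running the screen. By (2), applied for each $\mathbf v$, this has probability at most $C\xi(C\log(1/\xi)/i)^s$. For smaller $i$ we use the bound $C\xi$. Since $sb>1$, the $b$-th powers of these bounds sum to at most $C\xi^b\log(1/\xi)$, where $C$ is independent of $\xi$ and $\varepsilon$.

Next consider screen exits. For each pair $(\mathbf z,\mathbf v)$, condition (3) and subadditivity of $x^b$ bound the corresponding sum by $2\varepsilon$. Altogether,
$$\sum_Iq_W(I)^b\le(4n_W)^b\big(C\xi^b\log(1/\xi)+2Z|V|\varepsilon\big).$$
Choose $\xi$ first and then $\varepsilon$. ∎

Take $\varepsilon_0=(1-2^{-b})/22$, and write off all members of bad windows. Put $W^-=[t_W-9|W|,t_W]$. For a window with $n_W\ge1$, let $e_W$ count the entries during $W^-$ whose first window has length at most $|W|$. Put $e_W=0$ for all other windows.

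The next lemma exploits the fact that intruders with different histories merge into common windows.

**Lemma 5.** Suppose that $\sum_{t_W\le t}e_W^b$ is finite for every $t$. The expected number of intruders captured by time $t$ while using the window strategy is at most $C\,\mathbb E\sum_{t_W\le t}e_W^b$. △

*Proof.* Cut each intruder's history into *climbs* at its entries and setbacks. Within a climb, window lengths never decrease and each length occurs at most twice. Including the initial rest, a climb that ends with a setback from $W'$ lasts at most $5|W'|$. A climb containing $W$ begins at most $4|W|$ before $t_W$.

Consider an intruder counted in $n_W$. Suppose that during $W^-$ it has an entry, or a setback from a window of length at least $|W|$. Take the last such event. The window following it has length at most $|W|$, since otherwise another such event would be needed before $W$.

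If there is no such event, then the first $5|W|$ time units of $W^-$ are covered by climbs that end during $W^-$ with setbacks from shorter windows. The lengths of those windows sum to at least $|W|$.

These two cases give
$$n_W\le e_W+\sum_{|W'|\ge|W|}\ \sum_{\substack{I\subseteq W',\ |I|=|W|\\ I\cap W^-\ne\emptyset}}q_{W'}(I)+\sum_{\substack{|W'|<|W|\\ W'\cap W^-\ne\emptyset}}\frac{|W'|}{|W|}\,q_{W'}(W'),$$
where $W'$ ranges over good windows that start before $W$.

Raise this inequality to the power $b$, use subadditivity, and sum over $W$. A given interval meets $W^-$ for at most $11$ windows $W$ of any fixed length at least its own. Writing $S(t)=\sum_{t_W\le t}n_W^b$ and applying (4), we obtain
$$S(t)\le\sum_{t_W\le t}e_W^b+\frac{11\varepsilon_0}{1-2^{-b}}S(t).$$
Thus $S(t)\le2\sum_{t_W\le t}e_W^b$ whenever $S(t)$ is finite.

The number of nonempty windows started by time $t$ is at most $S(t)$. The bound therefore rules out a first time at which such windows accumulate. Consequently, every captured intruder has been written off. By Lemma 4, the expected number written off by time $t$ is at most $C\,\mathbb ES(t)$. ∎

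**Lemma 6.** Let $b$ be screenable at speed $\nu$. In the free game with $n$ intruders at distance $1$, a silent strategy achieves
$$\mathbb EN(t)\le Cn^b\log(2+t).$$
In particular, $\chi(\nu)\le b$. △

*Proof.* All intruders enter at time $0$. If $t_W\le t$ and $e_W>0$, then $t_W\le9|W|$ and $1/4\le|W|\le\max(1/4,t)$. There are $O(\log(2+t))$ such windows, and each has $e_W\le n$. Apply Lemma 5. Comparison with $G(n)$ as $n\to\infty$ gives the last assertion. ∎

**Lemma 7.** If $b$ is screenable at speed $\nu$, then the conclusion of Theorem 1(ii) holds for this $b$. △

*Proof.* Assume $\lambda\ge1$. Let $\ell_0$ be the largest power of two not exceeding $\rho_{\rm A}/4$. Put $r_1=c_1\xi\ell_0$, where $c_1$ is a small constant.

An intruder moves radially until $d=r_1$, and then enters the window strategy. If it arrives with $d\le r_1$, it leaves the TSR instead. After a successful window of length $\ell_0$ it is *released*. It then flies straight toward the target, and enters again if $d$ falls to $r_1$. The velocity of this flight is uniform in the sector of $\{\|\mathbf v\|\le\nu\}$ with half-angle $\arcsin\frac{r_{\rm T}}{r_{\rm T}+\rho_{\rm T}}$ about the inward direction. This strategy respects the sensing range, and removals from the game only reduce the setback counts.

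We bound the number $N_{\rm e}$ of entries by a time $t\ge\rho_{\rm A}$. Sample the defender's position at multiples of $r_1$ up to time $t+r_1$, and round to $r_1\mathbb Z^2$. At most $C^{t/r_1}$ sequences $\Gamma$ can result.

Say that a flight *hits* $\Gamma$ if its straight continuation is within $4r_1$ of $\Gamma$ at a sampling time. For initial flights, count only times at which the radius is at least $r_{\rm T}/2$. For flights after a release, count only times at least $\xi\ell_0/2$ after that release. A release occurs at $d\ge2\xi\ell_0$, so every entry produces a hit on the actual sequence.

Fix $\Gamma$. At each sampling time, $O(1+r_1/T)$ initial flights have a suitable radius, and each hits with probability $O(r_1)$. The hit probabilities of all initial flights therefore sum to at most $\mu=Ct\rho_{\rm A}/T$.

At age $u$, a flight after a release hits with conditional probability at most $Cr_1^2/u^2$. Its total hit probability is at most $Cr_1/(\xi\ell_0)$, which is at most $1/4$ for small $c_1$.

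Let $X_\Gamma$ count the flights begun by time $t$ that hit $\Gamma$, and let $F$ count the releases by time $t$. Reveal the flights in order and use $1+(e-1)p\le e^{2p}$. This gives
$$\mathbb E\exp(X_\Gamma-F/2)\le e^{2\mu}.$$
Since $F\le N_{\rm e}\le\max_\Gamma X_\Gamma$, summing over $\Gamma$ yields $\mathbb Ee^{N_{\rm e}/2}\le e^{2\mu}C^{t/r_1}$. Jensen's inequality and $\lambda\ge1$ now give $\mathbb EN_{\rm e}\le Ct\rho_{\rm A}/T$.

Only windows of length between $r_1/8$ and $\ell_0$ can have $e_W>0$. At most $Ct/\rho_{\rm A}$ of them start by time $t$, and each entry is counted in boundedly many. By Lemma 5 and concavity,
$$\mathbb EN(t)\le C(t/\rho_{\rm A})^{1-b}(\mathbb EN_{\rm e})^b\le C(t/\rho_{\rm A})\lambda^b.$$
Fatou's lemma completes the proof. ∎

## VI. Construction of Screens

### A. Screens from a Failure of the Defender

The following lemma turns the absence of a good defender strategy into a maneuver for a single intruder.

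**Lemma 8.** If $\nu_0<\nu$ and $\chi(\nu_0)<b<1$, then $b$ is screenable at speed $\nu$. △

*Proof.* Choose $a\in(\chi(\nu_0),b)$, and $\eta>0$ with $\nu_0+\eta\le(1-\eta)\nu$. The constants $C_0,C_1\ge1$ below depend only on $\nu_0$ and $\eta$. Given $H$ and a large integer $P$, put
$$\Lambda=\lceil\log_2(3C_0H)\rceil,\qquad L=P\Lambda+\lceil\log_2(32/\eta)\rceil,\qquad R_k=2^{-kL}.$$
Choose an integer $j_0\ge P$ such that $2^{-\lfloor j\Lambda/L\rfloor}\le j^{-1/a}$ for all $j>j_0$.

*Step 1: An auxiliary game.* There are $m$ evaders, all starting at one point at distance $1$ from a pursuer. Let $K$ be the least integer with $2^K>m$, and put $h=R_K/4$. The game has $\lceil H/h\rceil$ stages. In each stage every evader moves by at most $\nu h$, and then the pursuer moves by at most $h$.

At the end of a stage, look for the least $k\in\{1,\dots,K\}$ such that more than $m2^{-k}$ remaining evaders are within $R_k$ of the pursuer. If there is one, all evaders within the larger distance $R_{k-1}$ are removed. We call this an *exit of level $k$*. By minimality of $k$, it removes at most $m2^{1-k}$ evaders. After each stage, with any exit carried out,
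$$\text{at most }m2^{-k}\text{ remaining evaders are within }R_k,\qquad 0\le k\le K.\tag{5}$$
In particular, none is within $R_K$.

The pursuer wins if either of the following holds after some stage.

- (W1) The levels of the exits so far satisfy $\sum2^{-ka}>C_1/P$.
- (W2) For some $1\le j\le j_0$, more than $m(C_1/j)^{1/a}$ remaining evaders are within $2^{-j\Lambda}$.

The game has perfect information and finitely many stages, so backward induction gives one side a winning strategy. Its rules are semialgebraic. By the Tarski–Seidenberg theorem and semialgebraic choice [12], that strategy may be taken semialgebraic, and hence measurable.

*Step 2: The evaders win for some $m$.* Suppose that the pursuer wins for every $m$. We prove $G(n)$ at speed $\nu_0$ by induction, with horizon $C_0H$ and $\kappa=1/(2j_0)$. This will contradict $a>\chi(\nu_0)$. The case $n=1$ is direct pursuit.

Let $n\ge2$ intruders be within distance $r$. The defender first runs straight for time $2r/(1-\nu_0)$, after which their distances lie between $r$ and $Cr$. Some set of diameter $\eta r/8$ contains $m\ge2n/C_1$ of them. Let $\mathbf z$ be the position of one of these. Reset the clock, and rescale so that $\mathbf z$ is at distance $1$ from the defender.

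To each selected intruder, with path $\mathbf x(t)$, associate an evader at
$$\mathbf x(t)+(1-8t)_+(\mathbf z-\mathbf x(0)).$$
Play stage $i$ at real time $t_i=ih/(1-\eta)$. The evaders' moves are legal by the choice of $\eta$. No exit or win occurs before time $1/8$, and after that time the evaders coincide with the intruders.

The defender computes the winning pursuer's replies. A *marker*, moving at speed at most $1-\eta$, reaches the reply of stage $i$ at time $t_{i+1}$. At time $t_i$ it is within $h$ of that reply. When idle, the defender stays on the marker.

An exit of level $k$ creates a *job*. The defender must apply Lemma 2, with $P$ passes, to the more than $m2^{-k}$ intruders that were within $R_k$, and then return to the marker. The induction hypothesis applies because $\lceil n/2\rceil<n$. Jobs are done in order of creation, while the auxiliary game continues.

We claim that a job of level $k$ is finished within time $R_{k-1}/4$ of its creation. Assume this for earlier jobs. An exit of level $k'$ empties the disc of radius $R_{k'-1}$, so no exit of level at least $k'$ occurs during the next $R_{k'-1}/4$ time units. Hence all earlier unfinished jobs have levels greater than $k$, and they delay the new job by at most $R_k/4$.

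When the new job starts, its intruders are therefore within $2R_k$ of the defender. The passes take time at most $2^{P\Lambda+1}R_k$. The return takes at most $2/\eta$ times as long. By the choice of $L$,
$$R_k/4+(1+2/\eta)\,2^{P\Lambda+1}R_k\le R_{k-1}/4,$$
which proves the claim.

Different jobs concern disjoint sets of intruders. If (W1) occurs, the jobs therefore capture at least
$$\sum P\kappa(m2^{-k}/2)^a>\kappa C_1(m/2)^a\ge\kappa n^a.$$

Suppose instead that (W2) occurs at radius $y=2^{-j\Lambda}$. Then $y>R_K$. While a job of level $k$ is unfinished, no remaining evader is within $R_{k-1}/2$ of the pursuer. Hence all unfinished jobs end within time $y/2$, and the intruders counted in (W2) are then within $3y$ of the defender. Lemma 2 with $j$ passes takes time at most $3$ and captures at least $\kappa C_1(m/2)^a\ge\kappa n^a$ of them.

In both cases the total time, in the original units, is at most $C_0Hr$, with $C_0$ independent of $H$ and $P$. This proves $G(n)$ and gives the contradiction.

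*Step 3: The screen.* Fix $m$ and a winning strategy for the evaders, and take $\Omega=\{1,\dots,m\}$. The intruder simulates all $m$ evaders, using the defender's positions at multiples of $h$ as the pursuer's moves. It follows the evader named by its seed, moving linearly within each stage, and exits with that evader. This is nonanticipating because the evaders move first.

During a stage, each distance remains at least half of its initial value. To check (2), put $j=\lfloor(i-1)/\Lambda\rfloor$. For $j\ge1$, the probability in (2) is at most
$$(C_1/j)^{1/a}\le(2C_1\Lambda/i)^{1/a}.$$
This follows from the failure of (W2) when $j\le j_0$, and from (5) when $j>j_0$. The right side is at least $1$ when $j=0$. Since $\Lambda\le C\log H$, we obtain (2) with $s=1/a$ and with $A$ independent of $H$ and $P$.

An exit of level $k$ has probability at most $2^{1-k}$. By (5), the part of it at distance at most $R_{k'}/2$ has probability at most $2^{-k'}$. Its contribution to (3) is therefore at most
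$$\big(\log_2(16H)+kL\big)2^{(1-k)b}+L\sum_{k'\ge k}2^{-k'b}\le CLk2^{-kb}.$$
Since (W1) fails, the sum over all exits is at most
$$\frac{CC_1L}{P}\,\max\big\{k2^{-k(b-a)}:\ 2^{-ka}\le C_1/P\big\}.$$
For fixed $H$, the ratio $L/P$ stays bounded as $P\to\infty$, while the maximum tends to zero. This proves (3). ∎

*Completion of Theorems 1 and 3.* If $b>\chi(\nu-)$, then $b>\chi(\nu_0)$ for some $\nu_0<\nu$. By Lemma 8, $b$ is screenable at speed $\nu$. Lemma 7 gives Theorem 1(ii). Lemma 6 and Markov's inequality give the second assertion of Theorem 3. ∎

### B. Screens for Fast Intruders

We now construct a screen explicitly. When $\delta$ is small, the defender gains on a fleeing intruder only by running almost straight. The screen uses each such run to leave almost all nearby intruders behind. Constants in this subsection are absolute unless stated otherwise.

**Lemma 9.** For all sufficiently small $\delta$, every $b\in(C\delta/\log(1/\delta),1)$ is screenable at speed $1-\delta$. △

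*Proof.* Fix a defender path. We will use the inequality
$$1-\mathbf w\cdot\mathbf e\le2(1-\mathbf w\cdot\mathbf e')+2(1-\mathbf e\cdot\mathbf e')\tag{6}$$
for unit vectors $\mathbf e,\mathbf e'$ and $\|\mathbf w\|\le1$. It follows from the triangle inequality when $\|\mathbf w\|=1$, and extends because both sides are affine in $\mathbf w$.

*Step 1: Rounds.* Put $U=24\log(1/\delta)$. Suppose that a *round* starts at distance $D$ and direction $\mathbf u_0$. For time $\delta D$ the intruder uses velocity $(1-2\delta)\mathbf u_0+\delta\mathbf w$, where $\mathbf w$ is uniform on a fine square grid in the unit disc. Afterwards it uses velocity $\nu\mathbf u$. The round is *won* when $d$ reaches $2D$, and *lost* if time $UD$ elapses first. Throughout a round,
$$\|\dot{\mathbf x}_{\rm A}-\mathbf u\|\le C\delta,\qquad \dot d\ge-C\delta,\qquad d\ge D/2.\tag{7}$$

A round is lost with probability at most $\delta$. To see this, take $D=1$. After the first phase, the intruder is uniform on a grid in a disc of radius $\delta^2$. The field $\nu\mathbf u$ has divergence $\nu/d$. By Liouville's formula, the starting points whose trajectories keep $1/4\le d\le3$ until time $U$ have total area at most $9\pi e^{-U/4}$.

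By Gronwall's inequality, this set contains the grid square of every losing point, provided the grid is fine enough in terms of $\delta$ alone. The losing probability is thus at most $C\delta^{-4}e^{-U/4}\le\delta$.

*Step 2: Rings and gaps.* Put $Q=\delta^{-1/4}$ and $\zeta=C_2\delta Q$, where $C_2$ is large. For $k\in\mathbb Z$, let $r_k=(1-\zeta)^k/4$, and let $\Delta_k$ be the power of two in $[Qr_k,2Qr_k)$. Call a dyadic time interval of length $\Delta_k$ *$k$-straight* if the defender's displacement over it has length at least $\Delta_k-r_k$.

We maintain a finite ordered list of *rings* centered at the defender. A ring of radius $r_k$ shrinks to $r_{k+1}$ at the next time that a $k$-straight interval ends. Rings of equal radius shrink together, so their order is preserved. Also, $\Delta_{k+1}$ divides $\Delta_k$.

Choose an integer $M$ such that
$$B=(1-\zeta)^{-M}\in[\delta^{-1/10},2\delta^{-1/10}].$$
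The initial radii are $1/4,B/4,B^2/4,\dots$, ending with the first one above $H$. The outermost ring does not shrink before time $H$.

Two consecutive rings form a *gap*, and the initial gaps have generation $0$. A gap *splits* when its inner ring has shrunk $M$ times since the gap was born. We then insert a ring whose radius is the smaller of the gap's inner radius at birth and its current outer radius. The two resulting gaps belong to the next generation.

By induction, the ratio of the radii of a gap is at most $B$ at birth and at most $B^2$ during its life. The inner radius of a gap of generation $j$ is always at least $B^{-j-1}/4$.

The intruder *clears* a ring of radius $r$ once $d\ge4r$. Clearing a ring also clears all present and future rings inside it. Initially the innermost ring is cleared. The intruder rests between rounds, and starts a round whenever $d\le4r$, where $r$ is the radius of its outermost cleared ring.

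Finally, fix a large integer $g$. When a gap of generation $g-1$ is due to split, we instead delete all rings inside its outer ring. The intruder exits if it has not cleared that outer ring. Notice that the rings and gaps depend only on the defender's path.

*Step 3: The intruder stays outside every cleared ring.* Consider a dyadic interval of length $\Delta_k$ that is spent entirely in rounds, with $d\ge r_k$. Suppose that $d$ decreases over it. By (7),
$$\int(1-\dot{\mathbf x}_{\rm D}\cdot\mathbf u)\,dt\le C\delta\Delta_k.$$
By the Cauchy–Schwarz inequality, $\int\|\dot{\mathbf x}_{\rm D}-\mathbf u\|\,dt\le C\sqrt\delta\,\Delta_k$. Since $\|\dot{\mathbf u}\|\le\|\dot{\mathbf x}_{\rm A}-\dot{\mathbf x}_{\rm D}\|/r_k$, the vector $\mathbf u$ stays within $C\sqrt\delta\,Q$ of its initial value $\mathbf e$. By (6),
$$\int(1-\dot{\mathbf x}_{\rm D}\cdot\mathbf e)\,dt\le C\delta Q^3r_k\le r_k.$$
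The interval is therefore $k$-straight. At its end a ring of radius $r_k$ shrinks by $\zeta r_k$. For large $C_2$, this exceeds the greatest possible loss $C\delta\Delta_k$ in $d$.

Now take a directly cleared ring, with radius $r(t)$, and suppose that $d$ first reaches its radius at time $t_2$. Let $t_1$ be the last earlier time with $d\ge4r$. The intruder is in rounds throughout $(t_1,t_2)$. The difference $d-r$ starts at $3r(t_1)$ or more and does not decrease across complete intervals. It loses at most $2\zeta r(t_1)$ on the two incomplete ones. This is a contradiction. The claim for the other cleared rings follows from their order.

In particular, $d\ge B^{-g}/4$ up to the exit. Every round lasts at least $D/2$, so the number of rounds is bounded. The list of all choices of $\mathbf w$ is therefore a seed from a finite set.

*Step 4: A straight run leaves the intruder behind.* Let $I$ be a $k$-straight interval within the life of a gap with inner radius $r=r_k$. Condition on the past at the start of $I$. We claim that the probability of reaching the end of $I$ without exiting or clearing the outer ring is at most $e^{-cQ}$.

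On this event, $d\le4B^2r$ throughout $I$, and every round begun in $I$ has $D\le4r$. Let $\mathbf e$ be the direction of the defender's displacement. Then
$$\int_I(1-\dot{\mathbf x}_{\rm D}\cdot\mathbf e)\,dt\le r,\qquad\int_I(1-\dot{\mathbf x}_{\rm A}\cdot\mathbf e)\,dt\le9B^2r.$$
Thus the intruder rests for time at most $9B^2r$. By (6) and (7), the integral of $1-\dot{\mathbf x}_{\rm D}\cdot\mathbf u$ over the time spent in rounds is at most $CB^2r$. This nonnegative integrand bounds $\dot d$ from above, so the rounds won within $I$ satisfy $\sum D\le CB^2r$.

These rounds, together with the at most two incomplete rounds, take time at most $CUB^2r$. For the first incomplete round we used $d\ge D/2$. Since $UB^2=o(Q)$, lost rounds must occupy at least half of $I$.

Give each round begun in $I$ with $D\le4r$ the score $D/(4r)$ if lost and $-D/(4r)$ if won. On our event, the total score reaches at least
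$$\frac{Q}{8U}-CB^2\ge\frac{Q}{16U}.$$
Put $\theta=\frac12\log(1/\delta)$. For $0\le y\le1$, convexity gives $\delta e^{\theta y}+(1-\delta)e^{-\theta y}\le1$. Hence the exponential of $\theta$ times the total score is a nonnegative supermartingale. Its maximal inequality bounds the probability by $\exp(-\theta Q/(16U))=e^{-cQ}$, as claimed.

*Step 5: Verification of (2) and (3).* The full life of a gap contains at least $M-1$ disjoint intervals to which Step 4 applies. Set
$$f=e^{-cQ(M-1)}\le\exp\big(-c\,\delta^{-1}\log(1/\delta)\big).$$
By induction along the ancestors of a gap of generation $j$, the probability that the intruder is present at its birth and has not cleared its outer ring is at most $f^j$.

Suppose that $\tau\ge t$ and $d(t)\le2^{-i}$. Using the rings just before any update at time $t$, take the outermost gap with inner radius at most $2^{-i}$. By Step 3, this gap exists and its outer ring has not been cleared. Its generation is at least $(i-2)/\log_2B-1$. The probability in (2) therefore decays exponentially in $i$, with constants depending only on $\delta$. This gives (2) for any $s$.

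There are at most $C2^g\log H$ possible exit times. Each has probability at most $f^g$, and every exit occurs at distance at least $B^{-g}/4$. The sum in (3) is thus at most
$$C(\log H)(\log H+g\log B)(2f^b)^g.$$
This tends to zero as $g\to\infty$ whenever $b>\log2/\log(1/f)$, which proves the lemma. ∎

*Completion of Theorem 2.* For small $\delta$, Lemmas 6 and 9 give $\chi(\nu)\le C\delta/\log(1/\delta)$. For the remaining $\delta$, the upper bound follows from $\chi\le1/2$. ∎

## VII. Conclusions

For all but at most countably many speed ratios, one exponent governs the optimal capture fraction under frequent arrivals and the duration of successive pursuit in the plane. At those speeds it is unaffected by communication during evasion. Its order is $(1-\nu)/\log\frac2{1-\nu}$ at every speed.

We have not proved that $\chi$ is continuous, which would remove the exceptional set. The speed margin is used only in Step 2 of Lemma 8. We also have no closed form for $\chi$. Finally, the screens of Lemma 8 come from backward induction, and practical silent strategies with the optimal exponent remain to be found.
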